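# A Staircase Law for the Sample Complexity of Empowered Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Empowered reward maximization adds to the reward the mutual information between an action and the next state. This bonus depends on the whole transition function, which has on the order of $S^2$ entries when there are $S$ states. We ask how many samples are needed to learn the empowered values themselves. With $A$ actions, discount factor $\gamma$ and empowerment weight $\beta$, let $\theta_L=\frac{\beta}{2}(1+\gamma+\dots+\gamma^{L-1})\log A$. We prove that for $\theta_{L-1}<\epsilon<\theta_L$, estimating all optimal values to accuracy $\epsilon$ takes $S^{1+1/L}$ generative-model queries, up to logarithmic factors and with all other parameters fixed. The exponent thus jumps through $2,\frac32,\frac43,\dots$ at explicit accuracies. The same law governs the evaluation of a given policy. In contrast, uniform sampling stays quadratic on every step of the staircase, and so does policy learning when there are sufficiently many actions.

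## 1 Introduction

In reinforcement learning (RL), values can be learned long before the environment is. A Markov decision process (MDP) with $S$ states has on the order of $S^2$ transition probabilities. Yet a number of samples nearly linear in $S$ yields both accurate values and a near-optimal policy [2, 3]. This remains true under entropy or Kullback–Leibler regularization [4].

Empowerment [5] measures an agent's influence by the information its actions carry about later states. Leibfried, Pascual-Díaz and Grau-Moya [1] combined it with reward in a single Bellman equation, and showed how to solve that equation when the transitions are known. Unlike an entropy bonus, their bonus is a nonlinear function of the transitions. It must therefore be learned too.

To our knowledge, the sample complexity of the resulting values has not been studied. We determine its exponent in $S$ at every accuracy, apart from the thresholds where it changes. The paper provides:

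- an estimator that uses $\tilde O(S^{1+1/L})$ samples whenever $\epsilon>\theta_{L-1}$,
- a matching lower bound for all adaptive learners whenever $\epsilon<\theta_L$,
- polynomial separations between learning values and learning policies, and between general and uniform sampling.

## 2 Background

### 2.1 Empowered Reward Maximization

Let $\mathcal S$ be a set of $S$ states and $\mathcal A$ a set of $A\ge2$ actions. The reward $\mathcal R(s,a)\in[0,1]$ is known, and the next-state distributions $P_{sa}$ are unknown. We write $P_{sa}V$ for the expectation of $V$ under $P_{sa}$. Logarithms are natural, and $H_{\rm b}$ is the binary entropy.

Each state $s$ defines a channel from actions to next states, with *rows* $P_{sa}$. Let $I_s(\pi)\in[0,\log A]$ be its mutual information under the input distribution $\pi(\cdot|s)$. Fix $\alpha\ge0$, $\beta>0$ and $\gamma\in(0,1)$. Once the inverse dynamics model is maximized out [1, Lemma 1], the Bellman operators of [1] read

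$$
B_\pi V(s)=\sum_a\pi(a|s)\big[\alpha\mathcal R(s,a)+\gamma P_{sa}V\big]+\beta I_s(\pi),\qquad B_\star V(s)=\max_\pi B_\pi V(s). \tag{1}
$$

They are monotone $\gamma$-contractions, with fixed points $V^\pi$ and $V^\star$. Put $\lambda=\beta\log A$ and $\bar V=(\alpha+\lambda)/(1-\gamma)$. The finite-horizon values $V_h=B_\star^h0$ satisfy

$$
0\le V_h\le V^\star\le\bar V,\qquad V^\star-V_h\le\gamma^h\bar V, \tag{2}
$$

see [1, Theorem 2]. The same holds for $V_h^\pi=B_\pi^h0$ and $V^\pi$.

### 2.2 Learning from a Generative Model

A query $(s,a)$ returns an independent draw from $P_{sa}$. A learner may randomize and may choose its queries adaptively. It is given $M\le S$ *target* states, and it succeeds if it estimates $V^\star$ within $\epsilon$ at every target.

Let $N(\epsilon;S,M)$ be the smallest query budget that allows success with probability at least $2/3$ for every MDP and target set. The case $M=S$ asks for the whole value function. Unless stated otherwise, constants may depend on $A,\alpha,\beta,\gamma,\epsilon$, but never on $S$ or $M$.

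**Proposition 1 (Model-Based Baseline).** *For any fixed $\epsilon>0$, solving the empirical MDP built from $O(S^2)$ queries gives $\epsilon$-accurate values and an $\epsilon$-optimal policy with probability $1-o(1)$.*

The standard argument is included in Appendix A.1.

## 3 Motivation: Empowered Values without a Transition Model

The actor-critic methods of [1] fit a transition model in order to evaluate the information bonus. Do the values really require as much data as the model?

Define

$$
\theta_L=\frac\lambda2\sum_{t=0}^{L-1}\gamma^t,\qquad \theta_0=0,\qquad \theta_\infty=\frac{\lambda}{2(1-\gamma)}.
$$

For $\epsilon>\theta_\infty$ the bonus need not be learned: it suffices to estimate the ordinary values and add $\theta_\infty$. Below $\theta_\infty$, one might expect Proposition 1 to be essentially optimal. The bonus at an undersampled state is uncertain by as much as $\lambda$, and this uncertainty seems to accumulate over the whole horizon.

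The accumulation can be stopped. A state is expensive to study only if its successors are diffuse, and an expectation over diffuse successors can be estimated from the values at a few random states. We call these states *landmarks*. Since they are few, each can be given a larger budget. If their successors are still too diffuse, we pass to an even smaller set of landmarks. Each passage leaves one bonus undetermined. After $L-1$ passages, the budget suffices to learn entire rows.

## 4 The Staircase Law

We give the main result first and prove its two halves in Sections 4.1 and 4.2. For every integer $L\ge1$ and every $\theta_{L-1}<\epsilon<\theta_L$, there are $c,C>0$ such that

$$
c\,\frac{S\,M^{1/L}}{\log S}\ \le\ N(\epsilon;S,M)\ \le\ C\,S\,M^{1/L}\log(2M) \tag{3}
$$

for all large $S$ and all $1\le M\le S$. In particular, the whole value function costs $\tilde\Theta(S^{1+1/L})$ queries. The thresholds do not depend on $\alpha$, so the law includes pure cumulative empowerment.

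### 4.1 Estimation with a Hierarchy of Landmarks

The estimator has two integer parameters, a depth $T$ and a precision $K$. Level $j\in\{0,\dots,L-1\}$ has the budget

$$
m_j=K\lceil SM^{-j/L}\rceil .
$$

For each $j\ge1$, independently draw a uniformly random set $X_j\subseteq\mathcal S$ of size $\lceil KS/m_j\rceil$. Put $\rho_j=|X_j|/S$, so that $\rho_jm_j\ge K$. In the order $j=1,\dots,L-1$, compute and store the tables

$$
W_j(y,h)=\mathrm{Est}_{j-1}(y,h)\qquad(y\in X_j,\ 0\le h<T).
$$

The procedure $\mathrm{Est}_j(s,h)$ returns $0$ if $h=0$. Otherwise it runs the following steps, each with fresh samples.

1. **Familiar successors.** If $j=0$, set $F=\mathcal S$. Otherwise query each action $m_j$ times at $s$, and let $F$ be the set of states seen.
2. **Information.** Query each action $Km_j$ times and merge all outcomes outside $F$ into one symbol. Let $\hat I(\pi)$ be the mutual information of this empirical channel.
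3. **Familiar values.** For each $a$, draw $y_1,\dots,y_K\sim P_{sa}$ and set
$$f_a=\frac1K\sum_{i:\,y_i\in F}\mathrm{Est}_j(y_i,h-1).$$
4. **Unfamiliar values.** If $j=0$, set $g_a=0$. Otherwise, for each $a$, draw $y_1,\dots,y_{m_j}\sim P_{sa}$ and set
$$g_a=\frac1{\rho_jm_j}\sum_{i:\,y_i\in X_j\setminus F}W_j(y_i,h-1).$$
5. **Backup.** Return
$$\max_\pi\Big\{\sum_a\pi(a)\big[\alpha\mathcal R(s,a)+\gamma f_a+\gamma g_a\big]+\beta\hat I(\pi)\Big\}.$$

The last step needs no queries. It is the concave problem that the Blahut–Arimoto scheme of [1] solves.

**Theorem 1 (Upper Bound).** *If $\theta_{L-1}<\epsilon<\theta_L$, then $N(\epsilon;S,M)\le C\,SM^{1/L}\log(2M)$.*

**Proof.** The error analysis is isolated in Proposition 2 below. Put $\delta=(\epsilon-\theta_{L-1})/2$. Let $T$ be the least positive integer with $\gamma^T\bar V\le\delta$, and let $K=\lceil(36(2A)^T\bar V/\delta)^4\rceil$.

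Fix a target $s$. By Proposition 2, Markov's inequality and (2), with probability at least $3/4$,

$$
V^\star(s)-2\theta_{L-1}-2\delta\le\mathrm{Est}_{L-1}(s,T)\le V^\star(s)+\delta .
$$

On this event, $\mathrm{Est}_{L-1}(s,T)+\theta_{L-1}$ has error at most $\epsilon$. Repeat the whole construction independently $\lceil8\log(3M)\rceil$ times and take medians. By Hoeffding's inequality, each target then fails with probability at most $1/(3M)$.

It remains to count queries. A level-$j$ call has at most $(AK)^T$ recursive invocations that make queries, and each makes at most $4AKm_j$ of them. Moreover,

$$
|X_j|\,m_{j-1}\le4KSM^{1/L},\qquad M\,m_{L-1}\le2KSM^{1/L}. \tag{4}
$$

One repetition, including its tables, therefore uses at most $16LTK(AK)^{T+1}SM^{1/L}$ queries. $\square$

**Proposition 2 (One Undetermined Bonus per Level).** *For all $j$, $s$ and $h\le T$, the expected distance from $\mathrm{Est}_j(s,h)$ to the interval $[V_h(s)-2\theta_j,\,V_h(s)]$ is at most $9(2A)^h\bar VK^{-1/4}$.*

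**Proof Outline.** If the unfamiliar successors have mass $w$, merging them loses at most $w\lambda$ of the bonus. The same mass $w$ is handed to the more accurate level $j-1$. The loss is thus at most $w(\lambda+2\gamma\theta_{j-1})+(1-w)2\gamma\theta_j\le2\theta_j$. The full proof is in Appendix A.2.

### 4.2 Optimality of Every Step

The lower bound uses channels whose information content is hard to see. For $J\subseteq\mathcal A$, let $H_J(\pi)$ be the entropy of $\pi$ after all actions outside $J$ are merged into one. Thus $H_\emptyset=0$, and $H_{\mathcal A}$ is the entropy of $\pi$.

**Proposition 3 (Hard Channels).** *Fix $A\ge2$, $\delta>0$ and $\sigma\in(0,1]$. There is $c_0>0$ such that the following holds for all large $S$ and all integers $S^\sigma\le m\le S$. There are two laws for a random row on $m$ points, called flat and sparse, with these properties.*

*(i) Let $N_m=\lceil c_0m/\log S\rceil$. Draw a row and then $N_m$ samples from it. The laws of the sample in the flat and sparse cases are within total variation $2S^{-3}$.*

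*(ii) Draw $A$ rows independently, sparse for $a\in J$ and flat otherwise. With probability at least $1-S^{-3}$, the resulting channel satisfies $\sup_\pi|I(\pi)-H_J(\pi)|\le\delta$ and has all entries at most $\log^2S/(c_0m)$.*

We call this a *hard channel* with *label* $J$. A learner *opens* it by querying it more than $N_m$ times.

**Proposition 4 (Unopened Labels Stay Hidden).** *Suppose the random part of an MDP consists of at most $S$ independent hard channels with independent random labels. After changing the underlying probability law by $o(1)$ in total variation, the following holds. Given the learner's random bits, queries and answers, the unopened labels are independent and have their prior laws.*

The proofs are in Appendices A.3 and A.4.

**Theorem 2 (Lower Bound).** *If $\theta_{L-1}<\epsilon<\theta_L$, then $N(\epsilon;S,M)\ge c\,SM^{1/L}/\log S$ for all large $S$. The same bound holds for estimating $V^\pi$ when $\pi$ is the uniform policy.*

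**Proof.** Choose $\delta$ with $\beta L\delta<\theta_L-\epsilon$, and let $n=\lfloor(M/(L+1))^{1/L}\rfloor$. If $n<2^{L+1}$, then $M$ is bounded, and the claim follows from the single-state bound $\Omega(S/\log S)$ proved in Appendix A.6. Assume from now on that $n\ge2^{L+1}$.

*The environment.* Let $r=\lfloor S/((L+1)n^L)\rfloor\ge1$. Take a complete $n$-ary tree with its leaves in layer $0$ and its root in layer $L$. Replace each node of layer $t$ by a block of $rn^t$ states. Every layer then has $rn^L$ states, and

$$
\frac{S}{2(L+1)}\le rn^L\le\frac S{L+1}.
$$

All rewards are zero. The root states and any leftover states are absorbing. The targets include one state from each leaf block.

Every non-root block receives its own hard channel, which all its states share. The outputs of this channel are the states of the parent block. There are at least $rn\ge S^{1/L}/(2(L+1))$ of them, so Proposition 3 applies with $\sigma=1/(2L)$. Each label is $\mathcal A$ or $\emptyset$ according to an independent fair bit.

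*The values.* By induction from the root, $V^\star$ is constant on blocks. On a non-root block it equals $\beta\max_\pi I(\pi)$ plus $\gamma$ times the value of the parent. For a leaf state $s$, let $b_t(s)=1$ if the layer-$t$ block on its path to the root has label $\mathcal A$, and let $b_t(s)=0$ otherwise. By Proposition 3(ii), with probability $1-o(1)$ all leaf states satisfy

$$
|V^\star(s)-v(s)|\le\beta L\delta,\qquad v(s):=\lambda\sum_{t<L}\gamma^tb_t(s). \tag{5}
$$

The values of the uniform policy satisfy (5) too.

*The cost of opening.* Call a leaf *exposed* if some channel on its path is opened. Opening a channel in layer $t$ costs at least $c_0rn^{t+1}/\log S$ queries and exposes $n^t$ leaves. The cost per leaf is thus at least $c_0rn/\log S$ in every layer. A learner with at most

$$
\frac{c_0\,r\,n^{L+1}}{2\log S}=\Omega\Big(\frac{SM^{1/L}}{\log S}\Big)
$$

queries therefore exposes at most half of the leaves. At least $n/2$ of the $n$ subtrees below the root contain an unexposed leaf. Pick one such leaf in each. Their paths share no channel.

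*The error.* Work under the modified law of Proposition 4. At each chosen target, $v(s)$ equals $0$ with conditional probability $2^{-L}$, and equals $2\theta_L$ with the same probability. One of these two numbers is at distance at least $\theta_L$ from the learner's estimate. The chosen paths are conditionally independent. So some estimate misses $v$ by at least $\theta_L$ with probability at least

$$
1-(1-2^{-L})^{n/2}\ge1-e^{-1}.
$$

Returning to the true law and using (5), the success probability is at most $e^{-1}+o(1)<2/3$. $\square$

**Conclusion.** *Theorems 1 and 2 establish (3). Exactly at $\epsilon=\theta_L$, they only place the exponent between those of the two adjacent steps.*

### 4.3 A Numerical Example

Take the parameters of the pure empowerment experiment in [1], namely $A=9$, $\gamma=0.95$, $\alpha=0$ and $\beta=1$, but allow arbitrary stochastic transitions. The values lie between $0$ and about $43.9$. Up to logarithmic factors, Equation (3), Proposition 1 and Theorem 4 below give the following costs.

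| Accuracy $\epsilon$ | All optimal values | An $\epsilon$-optimal policy |
|---|---|---|
| $(0,\ 1.09]$ | $S^2$ | $S^2$ |
| $[1.10,\ 2.14]$ | $S^{3/2}$ | $S^2$ |
| $[2.15,\ 3.13]$ | $S^{4/3}$ | $S^2$ |
| $[3.14,\ 4.07]$ | $S^{5/4}$ | $S^2$ |

The first drop occurs at an error of $2.5\%$ of the value range.

### 4.4 Relation to Existing Sample Complexity Results

- For ordinary [2, 3] and KL-regularized [4] MDPs, values and policies both cost $\tilde O(S)$ at fixed accuracy. Uniform sampling attains the minimax order there.
- Egger et al. [6] estimate one channel capacity with a sample size nearly linear in the output alphabet. Doing so at every state is quadratic. For the related trajectory-entropy objective, the policy-learning bounds of Tiapkin et al. [7] contain terms at least quadratic in $S$. We know of no earlier $S^{2-\Omega(1)}$ bound for empowered values at any $\epsilon<\theta_\infty$.
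- Entropy estimation takes $\Theta(S/\log S)$ samples [8, 9]. Proposition 3 uses the moment matching and Poissonization of Wu and Yang [9]. Han et al. [10] obtain the threshold $S^2/\log S$ for estimating an entropy rate from one trajectory, and Theorem 4(a) is an analogue of their lower bound.
- Step 3 of the estimator is sparse sampling [11]. Step 4 adapts Rust's random grids [12], which assume known transition densities. The hierarchy of random sets is borrowed from the distance oracles of Thorup and Zwick [13], where the exponents $1+1/L$ describe space.
- Exponents that depend on the accuracy also occur in multiplicative entropy approximation [14]. Estimating an optimum is known to be easier than attaining it in other settings [15, 16].

## 5 Consequences for Critics and Actors

### 5.1 A Critic with Polynomial Constants

The constant in Theorem 1 is exponential in $T^2$, so that theorem concerns the dependence on $S$ only. A critic evaluates a given policy and takes no maximum. In that case rollouts can replace the recursion.

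**Theorem 3 (Policy Evaluation).** *Let $\pi$ be known and $\theta_{L-1}<\epsilon<\theta_L$. Then $V^\pi$ can be estimated within $\epsilon$ at $M$ targets, with probability at least $2/3$, using*

$$
\mathrm{poly}\Big(A,\ L,\ \frac1{1-\gamma},\ \frac{\bar V}{\epsilon-\theta_{L-1}}\Big)\cdot SM^{1/L}\log(2M)
$$

*queries, where the polynomial is universal.*

The proof is in Appendix A.5. By Theorem 2, the exponents are optimal.

### 5.2 What Remains Quadratic

The savings require a learner that chooses where to sample, and they need not extend to policies. Define

$$
\Delta_A=\max_{b\in\{1,\dots,A-1\}}\Big[\log(b+1)-H_{\rm b}(b/A)-\frac bA\log b\Big].
$$

Taking $b=1$ shows that $\Delta_A>0$ for $A\ge3$. Taking $b\approx A/\log A$ shows that $\Delta_A=(1-o(1))\log A$ as $A\to\infty$.

**Theorem 4 (Quadratic Lower Bounds).**

*(a) Let $\epsilon<\theta_\infty$. To estimate $V^\star$ at even one state, a learner that queries all state-action pairs equally often needs $\Omega(S^2/\log S)$ queries. A learner that chooses actions along a single trajectory needs $\Omega(S^2/\log^3S)$ steps.*

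*(b) Let $\epsilon<\beta\Delta_A/(1-\gamma^2)$. Any learner that outputs a stationary policy $\hat\pi$ with $\|V^\star-V^{\hat\pi}\|_\infty\le\epsilon$, with probability at least $2/3$ on every MDP, needs $\Omega(S^2/\log S)$ queries.*

The proof is in Appendix A.6.

**Remark.** *For fixed $A\ge3$, the range in (b) covers arbitrarily many steps of the staircase as $\gamma\to1$. For fixed $\gamma$ and large $A$, it covers all of them. An agent can thus learn how empowered each state is from polynomially fewer samples than it needs to learn a policy that realizes this empowerment.*

## 6 Conclusion

Empowered values can be learned from far fewer samples than a transition model, provided the tolerated error exceeds $\frac12\beta\log A$. Each further discounted half-bonus of tolerance lowers the exponent from $1+1/L$ to $1+1/(L+1)$, and no learner does better.

The main remaining question is whether the constant for optimal values can be made polynomial in the horizon, as it is for policy evaluation. The exact logarithmic factors and the behavior at the thresholds are also open.

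## A Theoretical Analysis

### A.1 Proof of Proposition 1

**Proof.** Draw $\lceil\tau^{-2}\rceil S$ samples per pair. By Hoeffding's inequality and a union bound over subsets of $\mathcal S$, each empirical row is within total variation $\tau$ of the true row, except with probability $2^Se^{-2S}$.

Suppose this holds for all rows. By Lemma 1, the true and empirical operators $B_\pi$ differ by at most $4\lambda\sqrt\tau+\tau\bar V$ on $[0,\bar V]^{\mathcal S}$, uniformly in $\pi$. Their fixed points differ by at most $1/(1-\gamma)$ times as much. Choose $\tau$ to make this at most $\epsilon/2$. $\square$

**Lemma 1 (Continuity).** *If corresponding rows of two channels with input set $\mathcal A$ are within total variation $\tau\le1$, their mutual informations differ by at most $4\sqrt\tau\log A$ for every input distribution.*

**Proof.** Given the random input $a$, couple the outputs $Y,Y'$ optimally. Let $E=\mathbf 1[Y\ne Y']$ and $p=\Pr(E=1)\le\tau$. The chain rule gives

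$$
I(a;Y)\le I(a;Y')+I(a;E\mid Y')+I(a;Y\mid Y',E)\le I(a;Y')+H_{\rm b}(p)+p\log A.
$$

Now use $H_{\rm b}(p)\le2\sqrt p$, the inequality $2+\log A\le4\log A$, and symmetry. $\square$

### A.2 Proof of Proposition 2

**Proof.** Let $e(h)$ be the maximum over $j$ and $s$ of the expected distance in the statement. Then $e(0)=0$. For the analysis, imagine that $W_j(y,\cdot)$ is computed for every $y\in\mathcal S$. This full table is independent of $X_j$, because it uses only $X_1,\dots,X_{j-1}$ and its own samples.

Consider a call $\mathrm{Est}_j(s,h)$. Let $I^F$ be the mutual information of the true channel at $s$ with the outputs outside $F$ merged, and let $w_\pi=\sum_a\pi(a)P_{sa}(F^c)$. Writing $Y$ for the next state, the chain rule gives

$$
I_s(\pi)-I^F(\pi)=w_\pi\,I(a;Y\mid Y\notin F)\in[0,\ w_\pi\log A]. \tag{6}
$$

Define

$$
\Phi^+(\pi)=\sum_a\pi(a)\big[\alpha\mathcal R(s,a)+\gamma P_{sa}V_{h-1}\big]+\beta I^F(\pi),
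$$

$$
\Phi^-(\pi)=\Phi^+(\pi)-2\gamma\big[(1-w_\pi)\theta_j+w_\pi\theta_{j-1}\big].
$$

For $j=0$ the set $F^c$ is empty, and all terms involving it are omitted. Since $\lambda+2\gamma\theta_{j-1}=2\theta_j$, Equation (6) yields

$$
B_\pi V_{h-1}(s)-2\theta_j\ \le\ \Phi^-(\pi)\ \le\ \Phi^+(\pi)\ \le\ B_\pi V_{h-1}(s). \tag{7}
$$

There are three sampling errors. The functions $V_{h-1}$, $V_{h-1}-2\theta_j$ and $V_{h-1}-2\theta_{j-1}$ used below are all bounded by $\bar V$ in absolute value.

*Information.* The merged alphabet has at most $2Am_j$ symbols, and each row receives $Km_j$ samples. By Cauchy–Schwarz, each empirical row has expected total variation error at most $\sqrt{A/K}$. Bounding the largest row error by the sum, Lemma 1 and Jensen's inequality give

$$
\beta\,\mathbb E\sup_\pi|\hat I(\pi)-I^F(\pi)|\le4A\bar VK^{-1/4}. \tag{8}
$$

*Familiar values.* Let $\xi_a$ be the distance from $f_a$ to the interval

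$$
\big[P_{sa}(\mathbf 1_F(V_{h-1}-2\theta_j)),\ P_{sa}(\mathbf 1_FV_{h-1})\big].
$$

It is at most the average distance of the recursive outputs to their own intervals, plus the Monte Carlo errors for the two endpoints. The sampled states are independent of the randomness used inside the recursive calls. Hence $\mathbb E\xi_a\le e(h-1)+2\bar V/\sqrt K$.

*Unfamiliar values.* Let $\zeta_a$ be the distance from $g_a$ to the interval

$$
\big[P_{sa}(\mathbf 1_{F^c}(V_{h-1}-2\theta_{j-1})),\ P_{sa}(\mathbf 1_{F^c}V_{h-1})\big].
$$

Let $d(y)$ be the distance of $W_j(y,h-1)$ to its own interval. Then $\zeta_a$ is at most

$$
\frac1{\rho_jm_j}\sum_{i:\,y_i\in X_j\setminus F}d(y_i) \tag{9}
$$

plus the sampling errors for the two endpoints. The table, $X_j$, $F$ and the $y_i$ are independent. So, given $F$, the mean of (9) is at most $P_{sa}(F^c)\max_y\mathbb E\,d(y)$. By Lemma 2, the two endpoint errors have total mean at most $3\bar V/\sqrt K$. Hence $\mathbb E\zeta_a\le e(h-1)+3\bar V/\sqrt K$.

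Put $\Xi=\beta\sup_\pi|\hat I-I^F|+\sum_a(\xi_a+\zeta_a)$. For every $\pi$, the objective in Step 5 lies in $[\Phi^-(\pi)-\Xi,\ \Phi^+(\pi)+\Xi]$. By (7), its maximum is within $\Xi$ of $[V_h(s)-2\theta_j,V_h(s)]$. Therefore

$$
e(h)\le2A\,e(h-1)+9A\bar VK^{-1/4}.
$$

Summing the geometric series proves the claim. $\square$

**Lemma 2 (Landmark Averages).** *Let $p$ be a distribution on $\mathcal S$, and let the random set $F$ contain $m$ independent draws from $p$. Independently, let $X$ be a uniformly random set of size $\rho S$ with $\rho m\ge K$, and let $y_1,\dots,y_m$ be fresh draws from $p$. For any fixed $\varphi$ with $|\varphi|\le\bar V$,*

$$
\mathbb E\Big(\frac1{\rho m}\sum_{i:\,y_i\in X\setminus F}\varphi(y_i)-\sum_{y\notin F}p(y)\varphi(y)\Big)^2\le\frac{2\bar V^2}K .
$$

**Proof.** Given $F$ and $X$, the estimator has variance at most $\bar V^2p(X)/(\rho^2m)$. The expectation of this bound is $\bar V^2/(\rho m)$.

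Its conditional mean is $\rho^{-1}\sum_{y\in X}u_y$, where $u_y=p(y)\varphi(y)\mathbf 1[y\notin F]$. Given $F$, this has mean $\sum_yu_y$. By the variance formula for sampling without replacement, its variance is at most $\rho^{-1}\sum_yu_y^2$. Finally,

$$
\mathbb E\sum_yu_y^2\le\bar V^2\sum_yp(y)^2(1-p(y))^m\le\bar V^2/m .
$$

Adding the two contributions gives $2\bar V^2/(\rho m)\le 2\bar V^2/K$. $\square$

### A.3 Proof of Proposition 3

**Proof.** *Construction.* Fix $\kappa>3A$ with $4\sqrt{3A/\kappa}\,\log A\le\delta$, and let $D=\lceil4\log_2S\rceil$. Consider the $D+2$ nodes

$$
1,\qquad\kappa,\qquad z_i=\kappa+4\kappa^2i^2\quad(1\le i\le D).
$$

All are at most $\Lambda=5\kappa^2D^2$. The divided-difference weights $\omega(x)=\prod_{x'\ne x}(x-x')^{-1}$ satisfy $\sum_x\omega(x)x^d=0$ for $0\le d\le D$. The weights of $1$ and $\kappa$ have opposite signs. Using $\prod_{k\in\{1,\dots,D\}\setminus\{i\}}|i^2-k^2|=(D-i)!\,(D+i)!/(2i^2)$, we get

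$$
\frac{|\omega(z_i)|}{|\omega(\kappa)|}=\frac{2(\kappa-1)}{z_i-1}\cdot\frac{(D!)^2}{(D-i)!\,(D+i)!}\le\frac1{2\kappa i^2}.
$$

These ratios sum to at most $1/\kappa$. The positive and negative parts of $\omega$ have equal mass, which is at least $|\omega(\kappa)|$. Normalizing them gives probability laws $\nu_{\rm flat}$ and $\nu_{\rm sparse}$ whose moments agree up to order $D$, with

$$
\nu_{\rm flat}(1)\ge1-1/\kappa,\qquad\nu_{\rm sparse}(\kappa)\ge1-1/\kappa .
$$

For either law $\nu$, define $U$ by $\Pr(U=x)=\nu(x)/x$ at the nodes, with the remaining probability at $0$. Both versions of $U$ have mean $1$, and their moments agree up to order $D+1$. A row is obtained by normalizing independent copies $U_1,\dots,U_m$ to sum to one. If all of them vanish, take the uniform row.

*Property (i).* Let $\mu=D/(4e\Lambda)=\Theta(1/\log S)$. A mixed Poisson variable with rate $\mu U$ takes the value $k$ with probability

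$$
\sum_{i\ge0}\frac{(-1)^i\mu^{k+i}\,\mathbb EU^{k+i}}{k!\,i!}.
$$

The two mixtures therefore differ in $\ell_1$ by at most

$$
\sum_{d>D}\frac{(2\mu\Lambda)^d}{d!}\le\sum_{d>D}2^{-d}\le S^{-4}.
$$

Given the $U_y$, draw $Z\sim\mathrm{Poi}(\mu\sum_yU_y)$ samples from the row. The counts are then independent $\mathrm{Poi}(\mu U_y)$ variables, and the order of the samples is uniform given the counts. So the two laws of the sample string are within total variation $mS^{-4}\le S^{-3}$.

It remains to show that the string is long enough. In both cases there is $x\in\{1,\kappa\}$ with $\Pr(U=x)\ge1/(2x)$ and $\mu x\le1$. Put $\chi=1-1/e$. Since $1-e^{-u}\ge\chi u$ on $[0,1]$,

$$
\mathbb Ee^{-Z}=(\mathbb Ee^{-\chi\mu U})^m\le(1-\chi^2\mu/2)^m\le e^{-0.19\mu m}.
$$

Hence $\Pr(Z<\mu m/10)\le e^{-0.09\mu m}=o(S^{-3})$. Choose $c_0$ so that $N_m\le\mu m/10$ for large $S$. Keeping the first $N_m$ samples proves (i).

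*Property (ii).* Write $U_{ay}$ for the weights of row $a$. For $a\in J$, let $G_a=\{y:U_{ay}=\kappa\}$. Each $U_{ay}$ has mean $1$. For distinct $a,a'\in J$, each of

$$
\mathbf 1[y\in G_a],\qquad U_{ay}\mathbf 1[y\notin G_a],\qquad U_{ay}\mathbf 1[y\in G_{a'}]
$$

has mean at most $1/\kappa$. For $a\notin J$, we have $\mathbb E|U_{ay}-1|=2\Pr(U_{ay}=0)\le2/\kappa$.

All these variables are bounded by $\Lambda=O(\log^2S)$, and $m\ge S^\sigma$. By Hoeffding's inequality, with probability at least $1-S^{-3}$ all their averages over $y$ are within $S^{-\sigma/3}$ of their means. On this event, for large $S$:

- every entry is at most $2\Lambda/m$, and $|G_a|\le2m/\kappa$;
- a sparse row $a$ has mass at most $2/\kappa$ outside $G_a$, and at most $2/\kappa$ on each other $G_{a'}$;
- a flat row is within total variation $m^{-1}\sum_y|U_{ay}-1|\le3/\kappa$ of the uniform row.

Condition each sparse row on $G_a\setminus\bigcup_{a'\ne a}G_{a'}$. Replace each flat row by the uniform distribution outside $\bigcup_{a}G_a$. No row moves by more than $3A/\kappa$. In the new channel the flat rows coincide, and all distinct rows have disjoint supports. Its mutual information is therefore exactly $H_J(\pi)$. Lemma 1 gives the bound $\delta$, and decreasing $c_0$ gives the bound on the entries. $\square$

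### A.4 Proof of Proposition 4

**Proof.** Attach to each row an infinite tape of independent samples, which successive queries read in order. The *head* of a channel consists of the first $N_m$ entries of its $A$ tapes. By Proposition 3(i), the laws of the head under any two labels are within total variation $2AS^{-3}$.

Modify each channel independently as follows. Draw its label and its head independently from their marginal laws. Then draw the rows and the remaining tape entries from their true conditional law given this pair, arbitrarily where that law is undefined. Over all channels, the joint law changes by at most $2AS^{-2}$.

Under the modified law, show the learner all heads at the outset, and show it all the data of a channel when it opens that channel. Every answer it receives is determined by what it has been shown. Given the heads, the channels are independent and the labels have their prior laws. Each decision to open a channel or to stop depends only on what has been shown and on the learner's random bits. By induction on the number of openings, the unopened channels remain independent, with unchanged label laws. The queries determine which channels are opened, so the same holds given only the random bits, queries and answers. $\square$

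### A.5 Proof of Theorem 3

**Proof.** Keep the budgets, landmarks and tables, as well as $\delta$ and $T$. Redefine $\mathrm{Est}_j(s,h)$ as the mean return of $K$ rollouts. A rollout starts at $s_0=s$. For $t=0,\dots,h-1$, it performs Steps 1, 2 and 4 at $(s_t,h-t)$ and collects

$$
\gamma^t\Big(\sum_a\pi(a|s_t)\big[\alpha\mathcal R(s_t,a)+\gamma g_a\big]+\beta\hat I(\pi(\cdot|s_t))\Big).
$$

It then draws $s_{t+1}$ by following $\pi$, and stops if $s_{t+1}\notin F$.

Let $Y^-$ and $Y^+$ be the returns obtained by replacing $\hat I$ with $I^F$, and each $g_a$ with the lower or upper endpoint of its interval from Appendix A.2, now formed with $V^\pi_{h-t-1}$. Inequality (7) also holds with $V^\pi_{h-1}$ in place of $V_{h-1}$. Conditioning on the first set $F$ and inducting on $h$ therefore gives

$$
V_h^\pi(s)-2\theta_j\le\mathbb EY^-\le\mathbb EY^+\le V_h^\pi(s).
$$

The variables $Y^\pm$ involve neither landmarks nor tables, so they are independent across rollouts. They are bounded by $T\bar V$ in absolute value. The errors of their two sample means have total expectation at most $2T\bar V/\sqrt K$.

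Let $e_j$ be the largest expected distance of a level-$j$ output to its interval $[V_h^\pi(s)-2\theta_j,V_h^\pi(s)]$, over all $s$ and $h\le T$. Put $e_{-1}=0$. We bound how far an actual return lies outside $[Y^-,Y^+]$.

By (8) and Lemma 2, each step contributes an expected sampling error of at most $(4A+3)\bar VK^{-1/4}$. By (9), it also inherits a table error of conditional mean at most $w_\pi e_{j-1}$. Here $w_\pi$ is exactly the conditional probability of stopping at that step. A rollout stops at most once, so the expected sum of the $w_\pi$ is at most $1$. Consequently,

$$
e_j\le e_{j-1}+7AT\bar VK^{-1/4}.
$$

With $K=\lceil(28ALT\bar V/\delta)^4\rceil$ we get $e_{L-1}\le\delta/4$. Centering and medians then work as in Theorem 1. A call makes at most $KT\cdot4AKm_j$ queries, and $T\le1+\log(\bar V/\delta)/(1-\gamma)$. Together with (4), this gives the stated bound. $\square$

### A.6 Proof of Theorem 4

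**Proof of (a).** Set all rewards to zero. Give every state its own independent hard channel with output set $\mathcal S$. Under the first hypothesis all labels are $\emptyset$, and under the second all are $\mathcal A$. Choose $\delta$ with $\beta\delta/(1-\gamma)<\theta_\infty-\epsilon$.

With probability $1-o(1)$, all optimal values are within $\beta\delta/(1-\gamma)$ of $0$ under the first hypothesis, and of $2\theta_\infty$ under the second. The same is true for the uniform policy. Comparing an $\epsilon$-accurate estimate with $\theta_\infty$ thus identifies the hypothesis.

However, the joint laws of all heads under the two hypotheses are within total variation $2AS^{-2}$. Suppose that, with probability $1-o(1)$, a learner opens no channel. Its output then agrees, with that probability, with a function of the heads and its random bits. So it succeeds with probability at most $1/2+o(1)$ under one of the hypotheses. This applies in three cases.

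- An arbitrary learner with at most $N_S$ queries opens nothing. This is the bound $\Omega(S/\log S)$ used in Theorem 2.
- A learner that spreads at most $SN_S$ queries equally opens nothing.
- Consider a trajectory of length $N\le c_0^2S^2/(4\log^3S)$. Given rows that obey the entry bound in Proposition 3(ii), the number of visits to a fixed state is stochastically dominated by $1+\mathrm{Bin}(N,\log^2S/(c_0S))$. The binomial has mean at most $N_S/4$. By Chernoff's inequality and a union bound, no channel is opened with probability $1-o(1)$. $\square$

**Proof of (b).** Let $b$ attain $\Delta_A$, let $m=\lfloor S/2\rfloor$, and set all rewards to zero. Take $m$ decision states and $m$ relay states. Each decision state has an independent hard channel onto the relay states, whose label is a uniformly random set of $b$ actions. Every other state moves to a uniformly random decision state, whatever the action.

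For any policy, the average of $V^\pi$ over the decision states is

$$
\frac\beta{1-\gamma^2}\cdot\frac1m\sum_{s\text{ decision}}I_s(\pi). \tag{10}
$$

Since $\max_\pi H_J(\pi)=\log(b+1)$, with probability $1-o(1)$ some policy has average information at least $\log(b+1)-\delta$.

For a fixed action distribution $\pi$, we have $H_J(\pi)\le H_{\rm b}(\pi(J))+\pi(J)\log b$. Averaging over $J$ and using concavity gives

$$
\mathbb E_JH_J(\pi)\le H_{\rm b}(b/A)+\frac bA\log b=\log(b+1)-\Delta_A .
$$

A learner with at most $\delta mN_m$ queries opens at most $\delta m$ channels, and each of these contributes at most $\log A$. Apply Proposition 4 and Hoeffding's inequality to the other channels, and then Proposition 3(ii). With probability $1-o(1)$,

$$
\frac1m\sum_{s\text{ decision}}I_s(\hat\pi)\le\log(b+1)-\Delta_A+\delta\log A+2\delta .
$$

By (10), the loss at some state is then at least $\beta(\Delta_A-\delta\log A-3\delta)/(1-\gamma^2)$. This exceeds $\epsilon$ for a small enough constant $\delta$, while $\delta mN_m=\Omega(S^2/\log S)$. $\square$
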